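# A Berry–Esseen Theorem for Conditional Markov Chains without Mixing Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the error in the conditional Central Limit Theorem for Conditional Markov Chains. The bound holds for every sequence of observations and for all feature functions and weights. It is linear in a Lyapunov-type ratio, and its constant depends only on the number of latent states. No ergodicity, ellipticity or mixing is assumed, so the result covers all non-stationary finite Markov chains. Examples show that the order of the bound is attained and that the constant must grow with the number of states. For ergodic observations, the theorem of Sinn and Chen (2013) follows under weaker assumptions and with rates up to $n^{-1/2}$.

## 1 INTRODUCTION

A linear-chain Conditional Random Field (Lafferty et al., 2001) assigns to each sequence of observations a Markov chain of latent states. Its transition matrices change with the observations. When the features are unbounded, they can come arbitrarily close to reducible or periodic matrices.

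Sinn and Chen (2013, Theorem 2) proved that additive functionals of such a chain are asymptotically normal given the observations. They require ergodic observations and exponential moments of the features, and they add a concentration inequality to obtain convergence of the variance. Their theorem has no rate. It rests on the theorem of Dobrushin (1956), which was given a martingale proof by Sethuraman and Varadhan (2005) and extended by Peligrad (2012).

Rates are known under quantitative mixing. Dolgopyat and Hafouta (2023) obtain the optimal rate for bounded functionals of uniformly elliptic chains. Hafouta and Williams (2025) replace ellipticity by $\phi$-mixing. For non-uniformly mixing chains in random environments, see Kifer (1998) and Hafouta (2026).

Without mixing one can still use martingale bounds, but these lose a power. For a martingale with total variance one, increments $d_t$ and predictable quadratic variation $V$, the bound of Heyde and Brown (1970) has order

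$$\Big(\sum_t \mathbb E|d_t|^3+\mathbb E|V-1|^{3/2}\Big)^{1/4}.$$

Such losses are unavoidable for general martingales (Haeusler, 1988; Mourrat, 2013). Even with constant conditional variances and bounded third moments, the error can have order $n^{-1/4}$ (Bolthausen, 1982).

This paper shows that finiteness of the state space alone restores a linear bound. Sonin's decomposition–separation theorem (see Sonin, 2008) is a qualitative precedent for results on finite chains with arbitrary transition matrices. We know of no earlier Berry–Esseen inequality of optimal order in that generality.

The main step is a branching coupling which finds a sum of independent random signs inside the functional. Extracting a Bernoulli part is a known device for independent summands (Davis and McDonald, 1995), and Jirak (2016) uses conditional independence to obtain optimal rates under weak dependence. Here the signs come from a pigeonhole argument on the states. We combine them with Lindeberg's replacement method in its martingale form (Bolthausen, 1982; Röllin, 2018).

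Section 2 recalls the model. Section 3 proves the inequality and applies it to ergodic observations. Section 4 explains how to compute the error term, Section 5 gives examples, and Section 6 lists open questions.

## 2 CONDITIONAL MARKOV CHAINS

**Preliminaries.** The observations $\boldsymbol X=(X_t)_{t\in\mathbb Z}$ take values in a metric space $\mathcal X$. The latent states $Y_t$ take values in a set $\mathcal Y$ with $K$ elements. We write $\operatorname{osc}h=\max h-\min h$ for a function on $\mathcal Y$. The variable $Z$ is standard normal with distribution function $\Phi$. The letters $c,C$ denote positive absolute constants which may change from line to line.

**Definition.** Finite feature functions $\boldsymbol f$ and weights $\boldsymbol\lambda$ define positive matrices $\boldsymbol M(x)$ with entries $m(x,i,j)=\exp(\boldsymbol\lambda^T\boldsymbol f(x,i,j))$. On a finite window, the probability of a sequence of states given $\boldsymbol X=\boldsymbol x$ is proportional to $\prod_t m(x_t,y_{t-1},y_t)$. The infinite chain is the limit as the window grows in both directions. For stationary ergodic $\boldsymbol X$, this limit exists almost surely and commutes with the shift (Sinn and Chen, 2012, 2013). Our main theorem applies to finite windows and to any such limit.

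**Properties.** For a positive matrix put $\phi(\boldsymbol\pi)=\min_{i,j,k,l}\pi_{ik}\pi_{jl}/(\pi_{jk}\pi_{il})$.

**Proposition 1.** *(i) Given $\boldsymbol X=\boldsymbol x$, the latent states form a Markov chain. Its transition matrices $\boldsymbol P_t$, from time $t-1$ to $t$, are positive and satisfy $\phi(\boldsymbol P_t)=\phi(\boldsymbol M(x_t))$.*

*(ii) With $\alpha_t=\phi(\boldsymbol M(x_t))^{1/2}\in(0,1]$, we have $\operatorname{osc}(\boldsymbol P_th)\le(1-\alpha_t)\operatorname{osc}h$ for all $h$.*

Part (i) is from Proposition 1 of Sinn and Chen (2013). Part (ii) is classical. For two rows $p,q$ of $\boldsymbol P_t$, the overlap $\sum_k p_k\wedge q_k$ is at least each of $\min_k p_k/q_k$ and $\min_k q_k/p_k$. The product of these two numbers is at least $\alpha_t^2$, so the overlap is at least $\alpha_t$.

## 3 BERRY–ESSEEN THEOREMS

For measurable $g:\mathcal X\times\mathcal Y\to\mathbb R$ let $S_n=\sum_{t=1}^n g(X_t,Y_t)$ and $\sigma_n^2(\boldsymbol x)=\operatorname{Var}(S_n\mid \boldsymbol X=\boldsymbol x)$. We wish to bound

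$$\Delta_n(\boldsymbol x)=\sup_z\Big|\mathbb P\Big(\frac{S_n-\mathbb E[S_n\mid\boldsymbol X]}{\sigma_n(\boldsymbol X)}\le z\ \Big|\ \boldsymbol X=\boldsymbol x\Big)-\Phi(z)\Big|.$$

### 3.1 The Classical Inequality

The only result on normal approximation that we use is the following case of the inequality of Berry (1941) and Esseen (1942).

**Theorem 1.** *Let $\varepsilon_1,\dots,\varepsilon_n$ be independent fair signs, and let $a_j\ge0$ with $u=\sum a_j^2>0$. The Kolmogorov distance between $\sum a_j\varepsilon_j$ and $\sqrt u\,Z$ is at most $Cu^{-3/2}\sum a_j^3$.*

### 3.2 The Case of Arbitrary Observations

**Setting.** An *additive chain with $K$ states* is a sequence $(Y_t,\xi_t)_{1\le t\le n}$ in $\mathcal Y\times\mathbb R$, together with a fixed initial state $Y_0$, which evolves as follows. Given $\mathcal F_{t-1}=\sigma(Y_s,\xi_s:1\le s<t)$, the pair $(Y_t,\xi_t)$ has law $Q_t(Y_{t-1},\cdot)$. The kernels $Q_t$ are arbitrary, except that the real coordinate has a finite second moment.

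For fixed $\boldsymbol x$, a Conditional Markov Chain with $\xi_t=g(x_t,Y_t)$ is an additive chain. One takes a dummy initial state and lets $Q_1$ be the law of $(Y_1,\xi_1)$.

Let $S=\sum_t\xi_t$ have variance $\sigma^2>0$, and define

$$d_t=\frac{\mathbb E[S\mid\mathcal F_t]-\mathbb E[S\mid\mathcal F_{t-1}]}{\sigma},\qquad r_t=\frac{\operatorname{Var}(S\mid\mathcal F_t)}{\sigma^2},\qquad e_t=r_t-\mathbb E[r_t\mid\mathcal F_{t-1}].$$

Thus $d_t$ and $e_t$ are the unpredictable changes at step $t$ in the conditional mean and the conditional variance of $S/\sigma$. The error term is

$$L=\sum_{t=1}^n\mathbb E\,\theta(d_t,e_t),\qquad \theta(p,q)=(p^2+|q|)\min(1,|p|+|q|). \tag{1}$$

For independent summands $e_t=0$, and $L$ is the usual truncated Lyapunov ratio.

**Main result.**

**Theorem 2.** *For every $K$ there is a constant $1\le C_K\le 2^{CK^2}$ such that every additive chain with $K$ states and $\sigma>0$ satisfies*

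$$\Delta:=\sup_z\big|\mathbb P(S-\mathbb ES\le\sigma z)-\Phi(z)\big|\le C_KL.$$

*In particular, for all $\boldsymbol f,\boldsymbol\lambda,g,n$ and $\boldsymbol x$ with $\sigma_n(\boldsymbol x)>0$,*

$$\Delta_n(\boldsymbol x)\le C_K\,L_n(\boldsymbol x),$$

*where $L_n(\boldsymbol x)$ is (1) evaluated conditionally on $\boldsymbol X=\boldsymbol x$.*

**Proofs.** Let $b_t(y)$ be the mean of $\xi_{t+1}+\dots+\xi_n$ for the chain started from $y$ at time $t$. Then $\sigma d_t=\xi_t+b_t(Y_t)-b_{t-1}(Y_{t-1})$. Hence $(Y_t,d_t)$ is itself an additive chain, with centered increments from every state. We work with this chain and put $W_t=d_1+\dots+d_t$.

The variable $r_t$ is a function $r_t(Y_t)$, and $v_t=\mathbb E[d_t^2\mid\mathcal F_{t-1}]$ is a function of $Y_{t-1}$. The law of total variance gives

$$r_t=r_{t-1}-v_t+e_t,\qquad r_0=1,\qquad r_n=0. \tag{2}$$

Write $\psi(p)=p^2(1\wedge|p|)$, so that $\psi(p)\le\theta(p,q)$. For real $p,q$ and a random variable $d$ with $\mathbb Ed^2=v$,

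$$\theta(p,q)\le4\psi\big(|p|\vee|q|^{1/2}\big),\qquad \psi(\sqrt v)\le3\,\mathbb E\psi(d). \tag{3}$$

The first inequality is immediate. For the second, with $v>0$, take expectations in $d^2\le v/4+\psi(d)/\min(1,\sqrt v/2)$.

We need three lemmas. The first is a replacement step. Put $\Psi(x,u)=\mathbb P(x+\sqrt u\,Z\le0)$ for $u\ge0$.

**Lemma 1.** *Let $0<w\le1$ and $u\ge w$. Let $d,e$ be centered random variables with $v=\mathbb Ed^2<\infty$ and $u-v+e\ge0$. Then, for all $x$,*

$$|\mathbb E\Psi(x+d,u-v+e)-\Psi(x,u)|\le Cw^{-3}\,\mathbb E\theta(d,e).$$

*Proof.* We claim that, whenever $u+q\ge0$,

$$|\Psi(x+p,u+q)-\Psi-p\Psi_x-(p^2+q)\Psi_u|\le Cw^{-3}\theta(p,q), \tag{4}$$

where $\Psi$ and its derivatives are evaluated at $(x,u)$. If $|p|+|q|\le w/2$, Taylor's formula and $\Psi_u=\frac12\Psi_{xx}$ bound the left side by $Cw^{-2}(|p|^3+|pq|+q^2)$. Otherwise $p^2+|q|\ge w^2/16$, and the left side is at most

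$$C\big(1+(p^2+|q|)/w\big)\le Cw^{-2}(p^2+|q|).$$

In both cases (4) follows.

Apply (4) with $p=d$ and $q=e-v$. Both $p$ and $p^2+q$ have mean zero. Distinguishing $|e|\ge v$ from $|e|<v$ and using (3), we find

$$\theta(d,e-v)\le4\theta(d,e)+16\psi(d)+16\psi(\sqrt v).$$

By (3) again, the mean of the right side is at most $68\,\mathbb E\theta(d,e)$. ∎

Lemma 1 is effective only while a fixed amount of variance remains. We therefore stop the chain at

$$\tau=\min\{t:(t,Y_t)\in\mathcal H\},\qquad \mathcal H=\{(t,y):r_t(y)\le\tfrac12\},$$

and look for a nearly normal component in $W_\tau$ with which to smooth the later steps. Note that $1\le\tau\le n$. Set

$$\ell_t=\mathbb E[\psi(d_t)\mid\mathcal F_{t-1}]+L/n,\qquad N=2^K,\qquad R=200N,\qquad A=R^K.$$

The cost $\ell_t$ is a strictly positive function of $Y_{t-1}$.

A *system started at $(t,y)$* consists of $N$ paths $(Y^i_s,d^i_s)_{t<s\le n}$ with $Y^i_t=y$. Given the joint past, each path makes its next step according to the kernel of the chain. Superscripts indicate the path, and $U_s^i=\sum_{t<k\le s}d_k^i$. Given a budget $B>0$, we use two terms.

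- Path $i$ is *flagged* at time $s>t$ if $(s,Y_s^i)\in\mathcal H$, or if $s<n$ and $\sum_{k=t+1}^{s+1}\ell_k^i>2B$. This event is known at time $s$.
- Paths $i,i'$ *collide* at time $s$ if $Y^i_s=Y^{i'}_s$ and
$$\frac{B^{1/3}}{5K}\le\frac{|U^i_s-U^{i'}_s|}{2}\le AB^{1/3}.$$

**Lemma 2.** *Let $(t,y)\notin\mathcal H$ and $\ell_{t+1}(y)\le B\le1$. There are a system started at $(t,y)$ and a stopping time $T$, with $t<T\le n$, such that:*

*(i) no path is flagged before $T$;*

*(ii) $\sum_{t<k\le T}v_k^i\le2A^2B^{2/3}$ for every $i$;*

*(iii) with probability at least $1/2$, at time $T$ some path is flagged or two paths collide.*

*Proof. Construction.* Index the paths by $\{0,1\}^K$. Call two paths *$j$-twins* if their indices differ only in bit $j$. Put $D_j=R^{K-j}B^{1/3}$ for $0\le j\le K$. Let $\zeta$ be the first time at which some path is flagged, so that $t<\zeta\le n$.

Set $T_0=t$. Stage $j$, for $j=1,\dots,K$, consists of the steps in $(T_{j-1},T_j]$. During this stage, paths whose first $j$ bits agree move together, and different classes move conditionally independently. The time $T_j$ is the first $s\ge T_{j-1}$ at which $s=\zeta$ or some $j$-twins satisfy $|U^i_s-U^{i'}_s|\ge D_j$. After $T_K$ all paths move independently. Note that $j$-twins coincide up to time $T_{j-1}$.

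Let $T$ be the minimum of $T_K$ and the first time $s$ at which $\sum_{t<k\le s}v_k^i\ge D_0^2$ for some $i$. Then $t<T\le\zeta$, which proves (i). The definition of $\zeta$ and the assumption $\ell_{t+1}(y)\le B$ give

$$\sum_{t<k\le\zeta}\ell_k^i\le2B\quad\text{for all }i. \tag{5}$$

For $t<k\le\zeta$, (3) yields $\psi((v_k^i)^{1/2})\le6B$, and so $v_k^i\le6B^{2/3}$. Since $D_0^2=A^2B^{2/3}$, this proves (ii).

*Size of a stage.* Let $J^i=\max_{t<k\le\zeta}|d^i_k|$. Since $D_K\le1$,

$$(J^i)^2\le D_K^2+D_K^{-1}\sum_{t<k\le\zeta}\psi(d_k^i).$$

Thus $\mathbb E(J^i)^2\le3D_K^2$ by (5). For $j$-twins we have $|U^i_{T_j}-U^{i'}_{T_j}|\le D_j+J^i+J^{i'}$, and the right side has $L^2$ norm at most $5D_j$. During stage $j$, the difference of the twins is a martingale starting from zero, with conditional variances $v^i_k+v^{i'}_k$. Every path has a $j$-twin, so for all $i$ and $j$,

$$\mathbb E\big(U^i_{T_j}-U^i_{T_{j-1}}\big)^2=\mathbb E\sum_{T_{j-1}<k\le T_j}v_k^i\le25D_j^2. \tag{6}$$

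Let $E$ be the event that, for all $i$ and $j$,

$$|U^i_{T_j}-U^i_{T_{j-1}}|\le D_{j-1}/20\qquad\text{and}\qquad\sum_{t<k\le T_K}v^i_k<D_0^2.$$

By (6) and Markov's inequality, $\mathbb P(E^c)\le(10^4KN+50N)/R^2\le1/4$.

*Finding a collision.* On $E$ we have $T=T_K$. If $T=\zeta$, some path is flagged. Suppose that $E$ occurs and $T<\zeta$. Then each stage $j$ was ended by a pair of $j$-twins. Their distance $|U^i-U^{i'}|$ at time $T_j$ lies in $[D_j,D_{j-1}/10]$. Between $T_j$ and $T$, each path has a net displacement of at most $D_j/10$. The distance $h_j$ of this pair at time $T$ therefore satisfies

$$\tfrac45D_j\le h_j\le\tfrac15D_{j-1},\qquad\text{and hence}\qquad\sum_{k>j}h_k\le\tfrac25D_j.$$

Form a multigraph on $\mathcal Y$ whose $j$th edge joins the states of the $j$th pair at time $T$. It has $K$ vertices and $K$ edges, so it contains a cycle, possibly a loop or a double edge. Let $j$ be the smallest edge index on the cycle.

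At each vertex of the cycle, the two incident edge ends correspond to paths in the same state. Call the distance between these paths the gap at that vertex. By the triangle inequality around the cycle, the gaps add up to at least $h_j-\sum_{k>j}h_k\ge\frac25D_j$. Some gap is therefore at least $2B^{1/3}/(5K)$. Since $|U_T^i|\le D_0/10$ for every $i$, the two paths at that vertex collide. ∎

At a collision, we may choose between the two paths by a coin toss which affects the sum but not the future of the chain. The next lemma repeats this, with a budget that adapts to the size of the increments.

**Lemma 3.** *There are $w\in(0,1)$ and $C_K'$, depending only on $K$ and satisfying $\max(1/w,C_K')\le2^{CK^2}$, with the following property. The path $(Y_t,d_t)_{t\le\tau}$ can be realized together with a $\sigma$-field $\mathcal G$ and independent fair signs $\varepsilon_1,\dots,\varepsilon_n$, independent of $\mathcal G$, so that*

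$$W_\tau=\mu+\sum_j a_j\varepsilon_j .$$

*Here $\tau$, $Y_\tau$, $\mu$ and the $a_j\ge0$ are $\mathcal G$-measurable, and*

$$\mathbb E\sum_ja_j^3+\mathbb P\Big(\sum_ja_j^2<w\Big)\le C_K'L. \tag{7}$$

*Proof. Construction.* We build the path in rounds, some of which will be called successful. Round $j$ starts at a time $t_j$ with $(t_j,Y_{t_j})\notin\mathcal H$, where $t_1=0$. Let $s_j$ be the end of the most recent successful round, or $0$ if there has been none. Along the path built so far, put

$$B_j=\sum_{k=s_j+1}^{t_j+1}\ell_k.$$

If $B_j>1$, play neither this round nor any later one, and run the chain up to $\tau$ in the ordinary way. Otherwise proceed as follows.

1. Generate the system of Lemma 2 from $(t_j,Y_{t_j})$ with budget $B_j$. If there are collisions at time $T$, select one pair $(i_+,i_-)$ by a fixed rule, with $U^{i_+}_T>U^{i_-}_T$.
2. Draw an independent uniform index $I'$. The round is *successful* if a pair was selected and $I'$ belongs to it.
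3. In a successful round, let $I=i_\pm$ according as $\varepsilon_j=\pm1$, and put $a_j=(U_T^{i_+}-U_T^{i_-})/2$. Otherwise let $I=I'$ and $a_j=0$.
4. Append path $I$ up to time $t_{j+1}=T$. Stop if it has reached $\mathcal H$.

There are at most $n$ rounds. For rounds that are not played, we set $a_j=B_j=0$ from now on.

The constructed path has the right law. To see this, use backward induction on the starting time of a round, for all starting states and budgets at once. By the induction hypothesis, given the outcome of the round, the continuation is a copy of the stopped chain started at $(T,Y_T^I)$. By the strong Markov property, the joint law is unchanged if we continue along path $I$ instead. But $I$ is uniform and independent of the system, so path $I$ is a copy of the chain. By Lemma 2(i), it does not visit $\mathcal H$ before $T$.

The triple $(t_{j+1},Y_{t_{j+1}},B_{j+1})$ does not depend on $\varepsilon_j$. Indeed, colliding paths end in the same state, and the budget restarts after a success. Thus the systems, the indices $I'$ and the final ordinary segment can all be generated without looking at the signs. Let $\mathcal G$ be the $\sigma$-field they generate. A successful round contributes $(U_T^{i_+}+U_T^{i_-})/2+a_j\varepsilon_j$ to $W_\tau$, and all other contributions are $\mathcal G$-measurable. This gives the representation.

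*Accounting for the budgets.* Put $\Lambda=\sum_{k\le\tau}\ell_k$, so that $\mathbb E\Lambda\le2L$. Let $\chi_j$ indicate that round $j$ is played and that either it is successful or path $I$ is flagged at its end. Let $p_j$ be the conditional mean of $\chi_j$ given the earlier rounds. By Lemma 2(iii), $p_j\ge1/(2N)$ whenever round $j$ is played.

Divide the played rounds into runs by cutting after each success. Within a run, $B_j$ is nondecreasing. Suppose that $\chi_j=1$ and that $j$ is not the last round of its run. Then path $I$ was flagged for exceeding its budget, so

$$B_{j+1}=B_j-\ell_{t_j+1}+\sum_{k=t_j+1}^{t_{j+1}+1}\ell_k>2B_j.$$

Let $B^*$ be the last budget of a run. Summing geometric series over that run gives $\sum\chi_jB_j\le2B^*$ and $\sum\chi_jB_j^{2/3}\le3(B^*)^{2/3}$.

Every round contains at least one step. Hence $B^*$ is at most the total cost of the steps in its run, and the values $B^*$ add up to at most $\Lambda$. Moreover, every run except possibly the last ends in a successful round $j$, for which $(B^*)^{2/3}\le25K^2a_j^2$. It follows that

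$$\sum_j\chi_jB_j\le2\Lambda,\qquad \sum_j\chi_jB_j^{2/3}\le75K^2\sum_ja_j^2+3\Lambda^{2/3}. \tag{8}$$

Since $B_j$ is known before round $j$, the first inequality gives $\mathbb E\sum_jB_j\le8NL$. Consequently

$$\mathbb E\sum_ja_j^3\le8NA^3L.$$

The sum of martingale differences $\Xi=\sum_j(p_j-\chi_j)B_j^{2/3}$ satisfies $\mathbb E\Xi^2\le\mathbb E\sum_jB_j^{4/3}\le8NL$, because $B_j\le1$.

*The signs carry enough variance.* By (2),

$$V_\tau:=\sum_{k\le\tau}v_k=1-r_\tau+\sum_{k\le\tau}e_k\ge\tfrac12+\sum_{k\le\tau}e_k.$$

Split $e_k$ into the conditionally centered versions of $e_k\mathbf 1(|e_k|\le1)$ and $e_k\mathbf 1(|e_k|>1)$. Apply Chebyshev's inequality to the first sum and Markov's inequality to the second, each at level $1/8$. This gives

$$\mathbb P(V_\tau<\tfrac14)\le64\sum_k\mathbb E\min(e_k^2,|e_k|)\le64L.$$

Put $\eta=1/(16NA^2)$ and consider the event

$$V_\tau\ge\tfrac14,\qquad \Lambda\le(\eta/9)^{3/2},\qquad \Xi\le\eta/3.$$

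Its complement has probability at most $\big(64+2(9/\eta)^{3/2}+72N/\eta^2\big)L$. On this event no proposed budget exceeds $\Lambda\le1$, so the rounds cover the whole path up to $\tau$. Lemma 2(ii) then gives $\sum_jB_j^{2/3}\ge1/(8A^2)$. Together with (8),

$$\eta\le\sum_jp_jB_j^{2/3}=\Xi+\sum_j\chi_jB_j^{2/3}\le\tfrac23\eta+75K^2\sum_ja_j^2.$$

Thus (7) holds with $w=\eta/(225K^2)$. The constants are bounded by fixed polynomials in $K$, $N$ and $A$, and hence by $2^{CK^2}$. ∎

*Proof of Theorem 2.* Realize the chain up to $\tau$ as in Lemma 3, and continue it to time $n$ with fresh randomness. Given $\mathcal G$, the continuation is the chain started at $(\tau,Y_\tau)$, and it is independent of the signs. Put $W'=W_n-W_\tau$ and $u=\sum a_j^2$. Fix $z$. On the event $\{u\ge w\}$, compare

$$\begin{aligned}
q_1&=\mathbb P(W_\tau+W'\le z\mid\mathcal G), & q_2&=\mathbb E[\Psi(\mu+W'-z,u)\mid\mathcal G],\\
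q_3&=\Psi(\mu-z,u+r_\tau), & q_4&=\mathbb E[\Psi(W_\tau-z,r_\tau)\mid\mathcal G].
\end{aligned}$$

By Theorem 1, the conditional law of $W_\tau$ is within Kolmogorov distance $Cw^{-3/2}\sum a_j^3$ of $\mathcal N(\mu,u)$. Convolution does not increase this distance. Convolving with the conditional law of $W'$, and with $\mathcal N(0,r_\tau)$, gives

$$|q_1-q_2|+|q_3-q_4|\le Cw^{-3/2}\sum_j a_j^3.$$

Next consider the process $\Psi(\mu-z+W_t-W_\tau,\,u+r_t)$ for $\tau\le t\le n$. It starts at $q_3$, and its final value has conditional mean $q_2$. Its second argument is at least $w$. By (2), Lemma 1 applies conditionally to each step, so

$$|q_2-q_3|\le Cw^{-3}\,\mathbb E\Big[\sum_{t>\tau}\theta(d_t,e_t)\Bigm|\mathcal G\Big].$$

On $\{u<w\}$ we use $|q_1-q_4|\le1$. Taking expectations and applying (7),

$$|\mathbb P(W_n\le z)-\mathbb E\Psi(W_\tau-z,r_\tau)|\le Cw^{-3}(1+C_K')L.$$

Finally, $r_{t-1}>1/2$ on the event $\{t\le\tau\}\in\mathcal F_{t-1}$. Lemma 1, applied to the steps of $\Psi(W_t-z,r_t)$ up to time $\tau$, gives

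$$|\mathbb E\Psi(W_\tau-z,r_\tau)-\Psi(-z,1)|\le CL.$$

Since $\Psi(-z,1)=\Phi(z)$, the theorem follows. ∎

### 3.3 Discussion

**Comparison with martingale bounds.** Let $V=\sum_{t\le n}v_t$.

**Corollary 1.** *Every additive chain with $K$ states and $\sigma>0$ satisfies*

$$\Delta\le3C_K\Big(\sum_t\mathbb E|d_t|^3+\|V-1\|_2\Big).$$

*Proof.* We may assume $\|V-1\|_2\le1$. By (2), $\sum_t\mathbb Ee_t^2=\|V-1\|_2^2$. Now use $\theta(p,q)\le2|p|^3+2|pq|+q^2$, the Cauchy–Schwarz inequality and $\sum_t\mathbb Ed_t^2=1$. ∎

For general martingales, the corresponding two terms carry the exponents $1/4$ and $2/5$ (Haeusler, 1988; Mourrat, 2013).

**Triangular arrays and wider functionals.** The model and the function $g$ may change with $n$. Functions $g(x_t,Y_{t-1},Y_t)$ are covered directly. Chains of order $k$ are covered with $K^k$ states.

### 3.4 The Ergodic Case

**Assumptions.** Let $\xi_t=g(X_t,Y_t)$ and $G_t=\operatorname{osc}g(X_t,\cdot)$, and let $\alpha_t$ be as in Proposition 1. Define

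$$\beta_t=\sup_{k\ge1}\operatorname{osc}_y\mathbb E\Big[\sum_{j=1}^k\xi_{t+j}\Bigm|Y_t=y,\boldsymbol X\Big],\qquad \kappa_t=\sup_{k\ge1}\operatorname{osc}_y\operatorname{Var}\Big(\sum_{j=1}^k\xi_{t+j}\Bigm|Y_t=y,\boldsymbol X\Big),$$

and $\omega_t=\min\{k\ge1:\alpha_t+\dots+\alpha_{t+k-1}\ge1\}$. For $\nu\in[2,3]$ we consider three alternatives.

- **(B1)** $\mathbb E\Gamma_0^\nu<\infty$, where $\Gamma_t=G_t+\beta_t+\sqrt{\kappa_t}$.
- **(B2)** $\mathbb E[G_0^\nu\alpha_0^{1-\nu}]<\infty$.
- **(B3)** $\mathbb EG_0^{\nu'}<\infty$ for some $\nu'>\nu$, and $\omega_0$ has moments of all orders.

Condition (B1) involves no mixing coefficient. It restricts only the influence of one state on the first two moments of later sums.

**Theorem 3.** *Let $\boldsymbol X$ be stationary and ergodic, with $\mathbb P(G_0>0)>0$.*

*(i) Under any one of (B1)–(B3), almost surely*

$$\Delta_n(\boldsymbol X)=O(n^{-1/2})\ \text{ if }\nu=3,\qquad \Delta_n(\boldsymbol X)=o(n^{3/\nu-3/2})\ \text{ if }2\le\nu<3.$$

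*(ii) Under (B2) or (B3), almost surely*

$$\frac{\sigma_n^2(\boldsymbol X)}n\to\sum_{k\in\mathbb Z}\mathbb E\operatorname{Cov}(\xi_0,\xi_k\mid\boldsymbol X)\in(0,\infty).$$

This contains Theorem 2 of Sinn and Chen (2013). In their setting $g(x,y)=g(x)\mathbf 1(y=i)$, so $G_t=|g(X_t)|$. With $F(x)=\sum_{i,j}|\boldsymbol\lambda^T\boldsymbol f(x,i,j)|$, their assumption (A4) reads

$$\mathbb EG_0^{2p}<\infty,\qquad \mathbb Ee^{3qF(X_0)}<\infty,\qquad 1/p+1/q=1.$$

Since $\alpha_0^{-1}\le e^{F(X_0)/2}$, Hölder's inequality gives (B2) with

$$\nu=\min\Big(3,\frac{7p-1}{p+2}\Big)>2.$$

Their hypotheses therefore always yield a polynomial rate, which is $n^{-1/2}$ when $p\ge7/4$. Their concentration assumption (A5) is not needed for the variance to converge.

If (A5) is assumed, then no moments of the features are needed. Apply it to an event $\{\alpha_0\ge a\}$ of positive probability, with $a>0$. It gives an exponential tail for $\omega_0$, so (B3) reduces to a moment condition on $g$.

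Central Limit Theorems under conditions similar to (B2) and (B3) are due to Kifer (1998) and Hafouta (2026). Our use of Hölder's inequality under (B3) follows the latter.

*Proof of Theorem 3. Lower bound for the variance.* Given $\boldsymbol X$ and the states at even times, the states at odd times are independent, and vice versa. Hence

$$\sigma_n^2(\boldsymbol X)\ge\frac12\sum_{t=1}^n\mathbb E\big[\operatorname{Var}(\xi_t\mid Y_{t-1},Y_{t+1},\boldsymbol X)\bigm|\boldsymbol X\big].$$

The summands are stationary and ergodic, and they are positive when $G_t>0$. Thus $\liminf\sigma_n^2/n>0$ almost surely.

*(i) under (B1).* We have $\sigma_n|d_t|\le G_t+\beta_t$ and $\sigma_n^2|e_t|\le\kappa_t$. By (3), $L_n\le4\sigma_n^{-3}\sum_{t\le n}\Gamma_t^3$. The ergodic theorem gives $\sum_{t\le n}\Gamma_t^\nu=O(n)$ and $\max_{t\le n}\Gamma_t^\nu=o(n)$. Therefore $\sum_{t\le n}\Gamma_t^3$ is $O(n)$ if $\nu=3$, and $o(n^{3/\nu})$ otherwise. Theorem 2 gives the claim.

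*(i) under (B2) or (B3).* Split $\{1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_m$, closing a block as soon as its sum of $\alpha_t$ reaches $1$. Every block has $\sum\alpha_t\le2$. By Proposition 1, transition across any block but the last contracts oscillations by a factor of at most $e^{-1}<1/2$.

Put $H_k=\sum_{t\in I_k}G_t$. The states at the right ends of the blocks, with increments

$$\sum_{t\in I_k}\big(\xi_t-\min_yg(X_t,y)\big)\in[0,H_k],$$

form an additive chain with the same centered sum. Mark its quantities by hats, and set $\hat\Gamma_k=H_k+\operatorname{osc}\hat b_k$. Then $\sigma_n|\hat d_k|\le\hat\Gamma_k$ and $|\hat e_k|\le\operatorname{osc}\hat r_k$. Also $\hat b_m=\hat r_m=0$, and for $2\le k\le m$,

$$\operatorname{osc}\hat b_{k-1}\le H_k+\tfrac12\operatorname{osc}\hat b_k,\qquad \operatorname{osc}\hat r_{k-1}\le\sigma_n^{-2}\hat\Gamma_k^2+\tfrac12\operatorname{osc}\hat r_k.$$

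Minkowski's inequality for sequences gives $\|\hat\Gamma\|_3\le3\|H\|_3$ and $\|\operatorname{osc}\hat r\|_{3/2}\le2\sigma_n^{-2}\|\hat\Gamma\|_3^2$. By (3) and Theorem 2,

$$\Delta_n\le C\,C_K\,\sigma_n^{-3}\sum_kH_k^3. \tag{9}$$

In both cases there is a nonnegative, integrable, stationary ergodic sequence $h_t$ with

$$H_k^\nu\le4\sum_{t\in I_k}h_t. \tag{10}$$

Under (B2), take $h_t=G_t^\nu\alpha_t^{1-\nu}$ and apply Hölder's inequality. Under (B3), take $h_t=(\sum_{0\le j<\omega_t}G_{t+j})^\nu$. Its value at the left end of a block bounds $H_k^\nu$, and

$$(\mathbb Eh_0)^{1/\nu}\le\|G_0\|_{\nu'}\sum_{j\ge0}\mathbb P(\omega_0>j)^{1/\nu-1/\nu'}<\infty.$$

By the ergodic theorem, $n^{-1}\sum_{t\le sn}\alpha_t\to s\,\mathbb E\alpha_0$ uniformly in $s\in[0,1]$, and likewise for $h_t$. The first convergence shows that the longest block has length $o(n)$. The second, together with (10), gives $\max_kH_k^\nu=o(n)$ and $\sum_kH_k^\nu=O(n)$. The claim follows from (9) as before.

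*(ii)* Each of (B2) and (B3) implies its version with $\nu=2$. For (B2), use $G_0^2/\alpha_0\le1+G_0^\nu\alpha_0^{1-\nu}$. So we may take $\nu=2$ in (10).

Write $c_{s,t}=\operatorname{Cov}(\xi_s,\xi_t\mid\boldsymbol X)$. For $s\le t$ with $s\in I_k$ and $t\in I_l$, contraction across the intermediate blocks gives $|c_{s,t}|\le2^{1-(l-k)}G_sG_t$. Hence

$$\sum_{1\le s\le t\le n}|c_{s,t}|\le4\sum_kH_k^2\le16\sum_{t\le n}h_t.$$

Divide by $n$ and apply the ergodic theorem to the lags $0,\dots,J$. Letting $J\to\infty$ shows that $\sum_{j\ge0}\mathbb E|c_{0,j}|\le16\,\mathbb Eh_0$.

In $\sigma_n^2/n$, the lags with $|j|\le J$ contribute a term converging to $\sum_{|j|\le J}\mathbb Ec_{0,j}$. The upper limit of the absolute contribution of the other lags is at most $2\sum_{j>J}\mathbb E|c_{0,j}|$. Letting $J\to\infty$ proves convergence. The limit is positive by the first step. ∎

## 4 COMPUTATION OF THE ERROR TERM

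Let every row of $\boldsymbol P_1$ be replaced by the conditional law of $Y_1$. Starting from $b_n=\rho_n=0$, compute for $t=n,\dots,1$

$$\begin{aligned}
b_{t-1}(i)&=\sum_jP_t(i,j)\,[g(x_t,j)+b_t(j)],\\
\rho_{t-1}(i)&=\sum_jP_t(i,j)\big[(g(x_t,j)+b_t(j)-b_{t-1}(i))^2+\rho_t(j)\big].
\end{aligned}$$

Then $b_0$ is the conditional mean of $S_n$, $\rho_0=\sigma_n^2(\boldsymbol x)$, and $r_t=\rho_t/\rho_0$. Both $d_t$ and $e_t$ are now known functions of $(Y_{t-1},Y_t)$. A forward pass therefore yields $L_n(\boldsymbol x)$, for a total of $O(nK^2)$ operations.

Consider the two-sided test of a simple hypothesis in Section 5 of Sinn and Chen (2013), run with these exact moments. By Theorem 2, its conditional level differs from the nominal level by at most $2C_KL_n(\boldsymbol x)$, whatever the observations are.

## 5 EXAMPLES

**A rate without mixing.** Let $\mathcal Y=\{-1,1,-\frac12,2\}$ and $g(x,y)=y$. Let $Q'$ be uniform on $\{-1,1\}$, and let $Q''$ give masses $\frac45,\frac15$ to $-\frac12,2$. Both laws have mean zero and variance one. For $x\in(0,1)^{\mathcal Y}$ put

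$$m(x,i,\cdot)=x(i)Q'+(1-x(i))Q''.$$

These matrices are stochastic, so they are the transition matrices. We have $d_t=Y_t/\sqrt n$ and $e_t=0$, and thus $\Delta_n(\boldsymbol x)\le2C_4/\sqrt n$ uniformly in $\boldsymbol x$. The matrices may approach reducible or periodic ones at any speed. The Heyde–Brown bound gives only $n^{-1/8}$ here.

**The terms involving $e_t$ are needed.** Let $a,b$ be small, with $a\ge0$, $b>0$ and $a^2\le b$. Let $Y_1=\varepsilon$ be a fair sign which never changes afterwards, and let $\xi_1=a\varepsilon$. Given $\varepsilon$, let the other $n-1$ increments be independent, identically distributed centered normals with total variance $1-a^2+b\varepsilon$. As $n\to\infty$,

$$L\to(a^2+b)(a+b)\le2(ab+b^2).$$

Taylor's formula gives

$$\mathbb P(S\le z)-\Phi(z)=ab\,\Psi_{xu}(-z,1)+\tfrac12b^2\Psi_{uu}(-z,1)+O(a^4+b^4).$$

The first derivative is even in $z$, the second is odd, and neither vanishes identically. Hence $\Delta\ge c(ab+b^2)$, so $\Delta$ has the same order as $L$ for large $n$. The choice $b=a^{3/2}$ shows that the mixed term $|d_te_t|$ cannot be dropped. The choice $a=0$ does the same for $e_t^2$. Independent signs already require the term $|d_t|^3$.

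**The constant must depend on $K$.** This construction follows the idea of the martingale counterexamples of Bolthausen (1982) and Haeusler (1988). Let $k$ be a large integer and $h=k^3$. Begin with $k^8$ fair signs, and let $s$ be their sum.

- If $h/2\le s\le h$, take one more step, equal to $-s$ with probability $h^2/(h^2+s^2)$ and to $h^2/s$ otherwise. Follow it by $h^2-1$ zero steps.
- Otherwise take $h^2$ further fair signs.

Both continuations have mean zero and variance $h^2$. From time $k^8$ on, the remaining variances are determined by $s$. Hence all $e_t$ vanish.

The first case has probability of order $1/k$, by the de Moivre–Laplace theorem, and its step has size at most $2h$. Therefore

$$L\le C\,\frac{k^8+h^3/k}{k^{12}}\le Ck^{-4}.$$

In that case the total sum is zero with probability at least $1/2$. So $S$ has an atom of mass at least $c/k$, and $\Delta\ge c/k$.

The chain can be realized with $O(k^8)$ states, with each increment a function of the time and the current state. Making all transition probabilities positive changes $L$ and the mass of the atom arbitrarily little. Thus any admissible constant satisfies

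$$C_K\ge cK^{3/8},$$

even among Conditional Markov Chains. Moreover, with a constant independent of $K$, no power of $L$ higher than $1/4$ is possible.

## 6 CONCLUSIONS

For a fixed number of latent states, the error in the conditional Central Limit Theorem is at most a constant times the computable ratio $L_n(\boldsymbol x)$, for every sequence of observations. Ergodicity and moment assumptions enter only when one wants to predict how fast this ratio decays.

The constant obtained here is too large for numerical use. Its best value lies between $cK^{3/8}$ and $2^{CK^2}$, and we do not know whether it grows polynomially. It also remains to find rates for the unconditional theorem, which requires control of the fluctuations of $\mathbb E[S_n\mid\boldsymbol X]$.
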